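# Vertex Ordering Without a Clock: Tight Worst-Case Convergence Time for Asynchronous Scheduling of Distance Optimal Multi-agent Formations

Claude

*Autonomous unpublished manuscript*

*Abstract*— It is known that $n$ indistinguishable agents on a connected graph with unit edge lengths can reach any goal formation along distance optimal paths in $n+\ell-1$ steps, where $\ell$ is the largest distance between a start and a goal. The known schedules need a common clock and simultaneous moves. We determine the worst-case convergence time when each agent instead steps onto a free vertex at moments it does not control. A distance optimal assignment, with longest path $D\le\ell$, is assumed to be computed beforehand. The usual goal switching rule can then take quadratic time. We give a rule, involving only two adjacent agents, that remains distance optimal and finishes in $D+2(n-1)$ asynchronous rounds. Under independent unit rate Poisson clocks, its expected time is at most $(\sqrt n+\sqrt{n+D})^2$. In the worst case no algorithm, even a centralized one, beats the first bound for $D\ge2$, or the leading term of the second as $n,D\to\infty$. If every goal is a dead end other than a start, and the planner also supplies paths and priorities, then $n$ can be replaced in the round bound by $O(\sqrt{Cn})$ on planar graphs and by $O(C\log n)$ on graphs of bounded treewidth. Here $C$ is the congestion, and $\ell$ replaces $D$.

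## I. INTRODUCTION

Yu and LaValle [2] proved that $n$ indistinguishable agents on a connected graph can be brought to any goal formation with minimum total distance in $n+\ell-1$ time steps. Yu [1] traced this guarantee to an ordering of the vertices and used the ordering to distribute the scheduling, once goals have been assigned. That schedule still relies on global timing. The agents share a clock, a line of agents advances as one body, and a single time step may contain a chain of $O(n)$ messages. Physical robots, the intended application of [1], are delayed at unpredictable moments. It is not clear that a bound additive in $n$ and $\ell$ survives, since a delay spreads to every agent waiting behind it.

In this paper, we show that the additive bound survives, but that it needs a different rule. With the goal switching of [1], an asynchronous execution can take $n(n+1)/2$ rounds on an instance with $\ell=n+1$, whichever optimal assignment is used (Proposition 13). In our rule, a blocked agent and its blocker compare goals, and the one in front takes the farther goal. The vertex ordering turns this local comparison into a fixed global ranking of the goals, which no agent needs to know. For every graph and every distance optimal assignment with longest path $D\le\ell$, the total distance remains minimal, and we obtain the following.

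1. The formation is complete after $D+2(n-1)$ rounds of any activation sequence (Theorem 7). For $D\ge2$, this is exactly the worst-case optimum over all algorithms (Corollary 12).
2. Under unit rate Poisson clocks, the convergence time is stochastically dominated by the time that $n$ particles need to cross a single corridor (Theorem 9). The best worst-case expected time of any algorithm is $(1+o(1))(\sqrt n+\sqrt{n+D})^2$ as $n,D\to\infty$, and the rule attains it (Corollary 12).
3. If each agent acts in each time slot with conditional probability at least $p$, the expected time is $O((n+D)/p)$, however the delays are correlated (Theorem 8).

With paths and priorities supplied by the planner, $n$ can be replaced by the height of a certain forest, at the price of replacing $D$ by $\ell$ (Theorem 14). As in [1], the initial assignment is centralized. Everything after it is local.

Among studies of asynchronous execution, the closest is TSWAP by Okumura and Défago [3], whose model we use. TSWAP accepts any assignment and terminates under every fair activation sequence. The makespan bound given for its synchronous version is $O(n\cdot\mathrm{diam}(G))$. It switches goals with a blocker that has reached its own goal, so Proposition 13 applies to it. The policies of Ma, Kumar and Koenig [4] execute a precomputed schedule under delays, using messages between agents that need not be adjacent. Local goal exchange also appears in [5], [6], [7], and goals are treated as transferable packages in [8]. To our knowledge, no linear convergence bound was known for asynchronous distance optimal formation on general graphs.

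Our analysis borrows from packet routing and from probability. Bounds of the form distance plus a multiple of the number of packets are known for synchronous routing with buffers [9] and, on particular networks, with deflections [10], [11]. Priorities and backward deflections on leveled networks are used in [12], [13], and our union bound over chains is a delay sequence argument in the sense of [12]. Amir and Bruckstein [14] used the totally asymmetric exclusion process to bound the time a swarm needs to fill a graph from one entrance. The new point here is a comparison that allows arbitrary starts and goals, including goals on which agents park and obstruct others.

Section II states the problem, and Section III constructs the vertex ordering. Section IV gives the schedule and its bound in rounds. Section V treats random delays, and Section VI proves the lower bounds. Sections VII and VIII extend the results to priority forests and to moves of positive duration. Section IX concludes.

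## II. ASYNCHRONOUS FORMATION PATH PLANNING ON GRAPHS

Let $G=(V,E)$ be a finite, connected, undirected graph with unit edge lengths and distance function $dist$. The agents start on distinct vertices $s_1,\ldots,s_n$ and must cover distinct goal vertices $y_1,\ldots,y_n$. The two sets may overlap. An *assignment* is a bijection from starts to goals. It is *distance optimal* if it minimizes the sum of the distances. This minimum is a lower bound on the number of moves in any solution.

We fix a distance optimal assignment and index it so that $s_k$ is assigned to $y_k$. Put
$$D=\max_k dist(s_k,y_k),\qquad \ell=\max_{i,k}dist(s_i,y_k).$$
We assume $D\ge1$.

A *scheduler* activates the agents one at a time. An activated agent may exchange information with an adjacent agent, or move to an adjacent free vertex. Activations are atomic until Section VIII, so collisions cannot occur. We use three models of time.

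- **Rounds.** The activations are divided into consecutive finite blocks, called rounds, each of which activates every agent at least once. The scheduler is otherwise adversarial.
- **$p$-fair slots.** The activations are divided into finite blocks, called slots. Given everything that precedes a slot, each agent is activated in it with probability at least $p$.
- **Poisson clocks.** Each agent is activated at the rings of its own unit rate Poisson process, and these processes are independent.

**Problem 1 (Asynchronous Formation Scheduling)** *Given $G$ and a distance optimal assignment, find a rule for activated agents that covers all goals with the minimum number of moves. Bound its convergence time $T$, the first time at which all goals are covered.*

In lower bounds, an *algorithm* is any rule that chooses the activated agent's move from the entire past. It may be centralized or randomized, and it need not be distance optimal.

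## III. FORMATION INDUCED VERTEX ORDERING

In [1], a function that grows by one along each edge of an optimal path set is constructed on each cluster of intersecting paths. We need it on the whole graph, together with a Lipschitz condition. This version is a standard consequence of duality for the assignment problem [15].

**Lemma 2** *There is a function $d:V\to\mathbb Z$ such that $|d(u)-d(v)|\le dist(u,v)$ for all $u,v$, and $d(y_k)-d(s_k)=dist(s_k,y_k)$ for all $k$.*

PROOF. By duality, there are integers $\alpha_i,\beta_k$ with $\beta_k-\alpha_i\le dist(s_i,y_k)$, with equality when $i=k$. Let
$$d(v)=\min_i\big(\alpha_i+dist(s_i,v)\big).$$
This function satisfies the Lipschitz condition, $d(y_k)=\beta_k$, and $d(s_k)\le\alpha_k$. Hence $d(y_k)-d(s_k)\ge dist(s_k,y_k)$, and the Lipschitz condition forces equality. □

Call a pair $(u,y)$ *tight* if $dist(u,y)=d(y)-d(u)$. For $u\ne y$, let $next(u,y)$ be a fixed neighbor of $u$ on a shortest path to $y$.

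**Lemma 3** *Let $(u,y)$ be tight, $u\ne y$, and $v=next(u,y)$. Then $d(v)=d(u)+1$ and $(v,y)$ is tight. Moreover, if $(v,y')$ is tight, then so is $(u,y')$.*

PROOF. We have $d(y)-d(v)\le dist(v,y)=d(y)-d(u)-1$. With $d(v)\le d(u)+1$, this gives the first two claims. For the last,
$$dist(u,y')\le1+dist(v,y')=d(y')-d(u)\le dist(u,y').\qquad\square$$

## IV. A DISTRIBUTED SCHEDULE WITHOUT A CLOCK

Each agent knows the map, its position and its current goal. To break ties, we fix any total order on vertex names.

**Schedule 4 (Farther Goal in Front)** *When an agent at $u$ with goal $y\ne u$ is activated, let $v=next(u,y)$.*

1. *If $v$ is free, the agent moves to $v$.*
2. *If $v$ is occupied by an agent with goal $y'$, and $(dist(v,y),y)$ is lexicographically larger than $(dist(v,y'),y')$, the two agents exchange goals.*

*In every other case, an activation has no effect.*

An activation needs at most two messages of $O(\log|V|)$ bits, and no message is relayed. Table I shows an execution on the path $0,1,2,3$, with the rear agent activated first in each round. The goals are exchanged in round 1, before either agent has reached a goal.

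TABLE I. Position and current goal after each round.

| Agent | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| rear | 0, 3 | 0, 2 | 1, 2 | 2, 2 |
| front | 1, 2 | 2, 3 | 3, 3 | 3, 3 |

For the analysis, we follow the goals instead of the agents. Number the goals in decreasing lexicographic order of $(d(y),y)$, so that
$$d(y_1)\ge d(y_2)\ge\cdots\ge d(y_n).$$
The agent whose current goal is $y_k$ holds *token* $k$. Let $x_k$ be its position, and define
$$r_k=dist(x_k,y_k),\qquad R_k=\max_{i\le k}r_i,\qquad R_0=0.$$
In an exchange, the token of the activated agent *advances* from $u$ to $v$, and the other token is *displaced* from $v$ to $u$. A token also advances when its holder moves.

**Lemma 5** *In every execution of Schedule 4, the following hold.*

1. *Every pair $(x_k,y_k)$ is tight at all times.*
2. *If the holder of token $i$ is activated and finds token $k$ on its next vertex, an exchange occurs exactly when $i<k$.*
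3. *No $R_k$ ever increases.*
4. *All goals are covered exactly when $R_n=0$. At that moment the number of moves made is minimal, and no further move occurs.*

PROOF. Claim 1 holds initially by Lemma 2 and is preserved by Lemma 3. In claim 2, both $(v,y_i)$ and $(v,y_k)$ are tight. Thus $dist(v,y_i)-dist(v,y_k)=d(y_i)-d(y_k)$, and the local test agrees with the numbering.

A move lowers one $r_i$ by one. In an exchange, $r_i$ falls by one and $r_k$ rises by one, where $i<k$. The new value of $r_k$ is $d(y_k)-d(u)$. This is at most $d(y_i)-d(u)$, the old value of $r_i$. Every prefix of the numbering that contains $k$ also contains $i$, so claim 3 follows.

Finally, $\sum_k r_k=\sum_k d(y_k)-\sum_k d(x_k)$ vanishes exactly when the goals are covered. It starts at the optimal assignment cost, is unchanged by exchanges, and falls by one with each move. This proves claim 4. □

An individual token can be displaced many times, even after it has reached its goal. The prefix maxima $R_k$ never increase when this happens. The next lemma shows that each of them waits only for the preceding one.

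**Lemma 6** *Let $r\ge1$, and suppose that at some moment*
$$R_k\le r\quad\text{and}\quad R_{k-1}\le\max\{r-2,0\}.\tag{1}$$
*After the next activation of the agent that holds token $k$ at that moment, $R_k\le r-1$.*

PROOF. By Lemma 5, (1) remains true afterwards. Since $R_{k-1}\le r-1$, there is nothing to prove unless $r_k=r$. In that case, let $u=x_k$ and $v=next(u,y_k)$.

Token $k$ cannot be displaced from $u$. A token $i<k$ that displaced it would have $d(x_i)=d(u)-1$. It would then have $r_i\ge r+1$, contrary to (1). So token $k$ stays with its holder until that agent is activated.

Suppose that a token $i<k$ is on $v$ at that activation. Then
$$r_i=d(y_i)-d(v)\ge r-1.$$
By (1), this forces $r=1$ and $r_i=0$. But then $v=y_k$ and $v=y_i$, which is impossible. Hence $v$ is free or holds a token of larger index. In either case token $k$ advances, and $R_k\le r-1$. □

We record Lemma 6 on an array of *cells* $(k,j)$, with $1\le k\le n$ and $1\le j\le D$. Cell $(k,j)$ is *complete* when $R_k\le D-j$. Its *predecessors* are those of
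$$(k,j-1)\quad\text{and}\quad(k-1,\min\{j+1,D\})\tag{2}$$
that lie in the array. A complete cell stays complete. Lemma 6, with $r=D-j+1$, says that once the predecessors of $(k,j)$ are complete, one activation of the holder of token $k$ completes the cell.

**Theorem 7** *For every graph and every distance optimal assignment, Schedule 4 achieves the goal formation with minimum total distance within $D+2(n-1)$ rounds. For each $k$, the goals $y_1,\ldots,y_k$ are permanently covered after $D+2(k-1)$ rounds.*

PROOF. The quantity $j+2(k-1)$ is positive, and it is smaller at each predecessor of $(k,j)$ than at $(k,j)$. By induction, cell $(k,j)$ is complete after $j+2(k-1)$ rounds. Take $j=D$ and apply Lemma 5. □

## V. CONVERGENCE TIME UNDER RANDOM DELAYS

Theorem 7 alone would lose a logarithmic factor under random delays, because a round of $n$ Poisson clocks takes about $\ln n$ time. We work with the cells directly. A *chain* is a sequence of cells, each a predecessor of the next. Put $N=D+2(n-1)$. By the proof of Theorem 7, a chain has at most $N$ cells. Hence at most $2^N$ maximal chains end at $(n,D)$.

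**Theorem 8** *Under any $p$-fair scheduler, the number $T$ of slots used by Schedule 4 satisfies*
$$\Pr(T>t)\le4^Ne^{-pt/2}$$
*for every integer $t\ge0$. In particular, $\mathbb E\,T=O((n+D)/p)$.*

PROOF. We define stopping times recursively. For a cell $c$, let $M(c)$ be the largest value of $\tau$ among its predecessors, or $0$ if it has none. Let $\tau(c)$ be the least integer $t\ge M(c)$ such that $c$ is complete after slot $t$. Put $Z(c)=\tau(c)-M(c)$.

Then $T\le\tau(n,D)$, and $\tau(n,D)$ is the sum of $Z$ along some maximal chain. By Lemma 6, given the history up to slot $M(c)$, the probability that $Z(c)>t$ is at most $(1-p)^t$. That history also determines $Z$ at all earlier cells of any chain through $c$.

The sum along a fixed chain is therefore stochastically dominated by a sum of $N$ independent geometric variables with parameter $p$. With $B$ binomial with parameters $t$ and $p$, this sum exceeds $t$ with probability
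$$\Pr(B<N)\le2^N\,\mathbb E\,2^{-B}=2^N(1-p/2)^t.$$
A union bound over the chains finishes the proof. □

For Poisson clocks we can identify the constant. Give the cells independent exponential weights of mean one. Let $W_{n,D}$ be the largest weight of a chain ending at $(n,D)$. This *last passage time* has a physical meaning. It is the time that $n$ particles need to cross an initially empty corridor of $D-1$ sites, when entry, forward jumps onto free sites, and exit each occur at rate one.

**Theorem 9** *Under Poisson clocks, for every graph and every distance optimal assignment, the convergence time of Schedule 4 is stochastically dominated by $W_{n,D}$. Consequently, for all $s\ge0$,*
$$\mathbb E\,T\le\big(\sqrt n+\sqrt{n+D}\big)^2,\qquad \Pr\Big(T>\big(\sqrt n+\sqrt{n+D}+s\big)^2\Big)\le e^{-s^2}.\tag{3}$$

PROOF. Activations occur at total rate $n$, and each selects an agent uniformly and independently of the past. Agents and tokens are always in bijection, so the token of the selected agent is also uniform and independent of the past. Let $\Pi_k$ be the set of times at which the current holder of token $k$ is activated. Then $\Pi_1,\ldots,\Pi_n$ are independent unit rate Poisson processes.

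Define $H(k,j)$ as the first point of $\Pi_k$ after the largest value of $H$ among the predecessors of $(k,j)$, or after time $0$ if there are none. By Lemma 6 and induction, cell $(k,j)$ is complete at time $H(k,j)$. So $T\le H(n,D)$.

Condition on $\Pi_1,\ldots,\Pi_{k-1}$, and apply the strong Markov property to $\Pi_k$ for $j=1,\ldots,D$ in turn. This shows that the waits in the definition of $H$ are independent exponentials of mean one. Hence $H(n,D)$ has the law of $W_{n,D}$. The bounds (3) follow from Lemma 10 below. □

To estimate $W_{n,D}$ we use two published results. Let $L(a,b)$ be the largest weight of a monotone lattice path between opposite corners of an $a\times b$ array of independent exponentials of mean one.

- (Rost [16]) For $\alpha,\beta>0$, $L(\lfloor\alpha t\rfloor,\lfloor\beta t\rfloor)/t\to(\sqrt\alpha+\sqrt\beta)^2$ almost surely as $t\to\infty$.
- (Johansson [17]) $\sqrt{L(a,b)}$ has the law of the largest singular value of an $a\times b$ matrix of independent standard complex Gaussians.

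**Lemma 10** *The bounds (3) hold with $W_{n,D}$ in place of $T$. Moreover, as $\min\{n,D\}\to\infty$,*
$$\mathbb E\,W_{n,D}=(1-o(1))\big(\sqrt n+\sqrt{n+D}\big)^2.$$

PROOF. Place cell $(k,j)$ in row $k$ and column $c=j+k-1$. The array becomes the band $0\le c-k\le D-1$ inside an $n\times(n+D)$ rectangle. Both coordinates are nondecreasing along a chain, so $W_{n,D}$ is dominated by $L(n,n+D)$. Conversely, every monotone lattice path inside the band is a chain, and it extends to one ending at $(n,D)$.

Using diagonal blocks, $L(ta,tb)$ is at least a sum of $t$ independent copies of $L(a,b)$. Rost's theorem and the law of large numbers give $\mathbb E\,L(a,b)\le(\sqrt a+\sqrt b)^2$, and so $\mathbb E\sqrt{L(a,b)}\le\sqrt a+\sqrt b$. The largest singular value is a 1-Lipschitz function of the real and imaginary parts of the entries, each of variance $1/2$. Johansson's theorem and Gaussian concentration now give the tail bound in (3).

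For the lower bound, fix $\varepsilon>0$. There is an integer $a\ge1/\varepsilon$ such that
$$\mathbb E\,L(a,b)\ge(1-\varepsilon)(\sqrt a+\sqrt b)^2\quad\text{for all }b\ge a.\tag{4}$$
Indeed, when $b/a$ is large, a single row already has mean weight $b$. In the remaining bounded range of $b/a$, use Rost's theorem and Fatou's lemma at finitely many ratios, together with monotonicity in $b$.

Let $n\ge a$, $D\ge2a$ and $q=\lfloor n/a\rfloor$. Choose widths $b_1,\ldots,b_q\ge a$ that differ by at most one and sum to $qa+D-2a$. Arrange blocks of sizes $a\times b_i$ diagonally, with the first starting in row $1$ and column $a+1$.

The first cell of block $i$ has $c-k=o_i$, where $o_i=a+\sum_{i'<i}(b_{i'}-a)$. Within that block, $c-k$ lies between $o_i-a+1\ge1$ and $o_i+b_i-1\le D-1$. So the blocks lie in the band, and their optimal paths can be joined inside it. By (4),
$$\mathbb E\,W_{n,D}\ge(1-\varepsilon)\Big(\sqrt{qa}+\sqrt{qa+D-2a-q}\Big)^2.$$
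Since $qa>n-a$, $q\le\varepsilon n$ and $\varepsilon$ is arbitrary, the claim follows. □

## VI. LOWER BOUNDS

An instance has a *corridor of length* $m\ge1$ if $V$ can be partitioned into layers $V_0,\ldots,V_{m+1}$ with the following properties.

- Each layer $V_j$ with $1\le j\le m$ is a single vertex $c_j$.
- Every edge lies within a layer or joins consecutive layers.
- All starts are in $V_0$, and all goals are in $V_{m+1}$.

**Theorem 11** *Consider any algorithm on an instance with a corridor of length $m$. Some scheduler forces it to use at least $m+1+2(n-1)$ rounds. Under Poisson clocks, its convergence time stochastically dominates $W_{n,m}$.*

PROOF. For the first claim, activate each agent once per round, in nondecreasing order of its layer at the start of the round. For $1\le j\le m+1$, let $t(k,j)$ be the round in which $k$ agents are first simultaneously in layers $j$ or higher. Consider the move that achieves this. The mover began that round in layer $j-1$.

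If $j\le m$, then $c_j$ is free just before the move, so the other $k-1$ agents are in layers $j+1$ or higher. Agents activated earlier in the round cannot have passed layer $j$. Hence those $k-1$ agents were already there when the round began.

If $j=m+1$, the mover has occupied $c_m$ since the round began. So the other $k-1$ agents were already in $V_{m+1}$.

It follows that
$$t(k,j)>t(k,j-1)\ \ (j\ge2),\qquad t(k,1)>t(k-1,2)\ \ (k\ge2).$$
By induction, $t(k,j)\ge j+2(k-1)$, which proves the first claim.

For the second claim, attach the Poisson clocks to the vertices, so that a ring activates the occupant, if there is one. This does not change the law of the execution. For $1\le j\le m$, let $\theta(k,j)$ be the first time at which $k$ agents are beyond layer $j$. This time is a ring of $c_j$.

Just before it, $k$ agents are beyond layer $j-1$, and $k-1$ agents are beyond layer $j$. If $j<m$, the latter are all beyond layer $j+1$, because $c_{j+1}$ is free. So $\theta(k,j)$ is later than $\theta$ at each predecessor of $(k,j)$ in the $n\times m$ array.

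Define $H'(k,j)$ as the first ring of $c_j$ after $H'$ at all predecessors. Then $\theta\ge H'$ by induction. Cells that are waiting for a ring at the same time have different values of $j$, so they finish independently at rate one. Thus $H'(n,m)$ has the law of $W_{n,m}$. □

The double star of [1] joins $n$ start leaves to $n$ goal leaves by a path of $D-1$ vertices. It has $\ell=D$ and a corridor of length $D-1$. Combining Theorems 7, 9 and 11 with Lemma 10 gives the following.

**Corollary 12** *Let $n\ge1$ and $D\ge2$. Consider the instances with $n$ agents that have a distance optimal assignment with longest path at most $D$.*

1. *The best worst-case number of rounds of any algorithm is exactly $D+2(n-1)$.*
2. *The best worst-case expected time under Poisson clocks lies between $\mathbb E\,W_{n,D-1}$ and $\mathbb E\,W_{n,D}$. It equals $(1+o(1))(\sqrt n+\sqrt{n+D})^2$ as $\min\{n,D\}\to\infty$.*

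*Schedule 4, started from such an assignment, attains both upper bounds.*

Large degrees are not essential. Schedule 4 is asymptotically optimal, in both models, on any sequence of instances with corridors of length $m$ such that $n,m\to\infty$ and $D-m=o(n+m)$. Two square grid rooms of area $O(n)$, joined by a long passage, are an example.

We now show that the rule had to change. Call goal switching *lazy* if a blocked agent exchanges goals exactly when its blocker stands on its own goal. This is the rule in the distributed schedule of [1], and in TSWAP when there is no deadlock.

**Proposition 13** *For every $n$, there is a tree instance with $\ell=n+1$ on which every assignment is distance optimal and lazy switching can be forced to take $n(n+1)/2$ rounds from each of them. There is also a distance optimal assignment on a path with $2n$ vertices for which lazy switching takes expected time at least $n(n+1)/2$ under Poisson clocks.*

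PROOF. Attach $n$ start leaves to a vertex $c$, and attach a path $c,z_1,\ldots,z_n$ whose vertices $z_i$ are the goals. Let $a_i$ be the agent initially assigned to $z_i$. Suppose that the agents pass through $c$ in the order $a_1,\ldots,a_n$.

We claim that the moves onto goal vertices occur in a forced order, in $n$ phases. Phase $i$ consists of the moves
$$a_1\to z_i,\quad a_2\to z_{i-1},\quad\ldots,\quad a_i\to z_1.$$
After phase $i-1$, the first $i-1$ agents stand on their own goals, which are $z_1,\ldots,z_{i-1}$. None of them acts until $a_i$ is at $c$. The goal $z_i$ is then handed forward to $a_1$, and each of $a_2,\ldots,a_i$ receives the vertex in front of it as its goal. They can move only in the displayed order. Agent $a_{i+1}$ cannot reach $c$ before the last of these moves. This proves the claim.

In each round, activate every agent once. Begin with the agents on leaves, in order of index. Activate last the agent that owes the next forced move, provided it has left its leaf. This enforces the order at $c$ and permits at most one forced move per round. There are $n(n+1)/2$ such moves.

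For the second statement, replace the leaves by a line of $n$ starts ending at $c$. Assign $z_i$ to the $i$th agent from the front. This assignment is distance optimal, and the same order is forced. Each forced move needs a ring of a specified clock after the preceding one. □

Distance optimality is also needed for Theorem 9. Place $n$ agents on a cycle with $n+1$ vertices, and assign each the vertex $D<(n+1)/2$ steps clockwise. The goals have the same cyclic order as the agents, so Schedule 4 never exchanges them. Only the agent behind the single free vertex can move. The expected time is therefore $nD$.

## VII. REPLACING THE NUMBER OF AGENTS

The term $2(n-1)$ is unavoidable when all agents share a corridor. We next reduce it when the paths can be separated.

Let $Q=\{q_1,\ldots,q_n\}$, where $q_k$ is a shortest path directed from $s_k$ to $y_k$. The function $d$ grows by one along every edge of $Q$. A goal is *obstructing* if an edge of $Q$ leaves it. A rooted forest on $\{1,\ldots,n\}$ is *admissible* if it has the following two properties.

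1. If two paths $q_i,q_k$ share a vertex, one of $i,k$ is an ancestor of the other.
2. If $y_i$ is obstructing, then $d(y_k)\le d(y_i)$ for every ancestor $k$ of $i$.

Its *height* is the largest number of nodes on a path from a root to a leaf. Property 1 alone is the usual definition of an elimination forest. The path $n,n-1,\ldots,1$, rooted at $n$, is always admissible.

We modify Schedule 4 as follows. Token $k$ carries its depth in the forest and its remaining route, initially $q_k$. Agents follow these routes. An exchange occurs when the activated agent's token is deeper than the blocker's. A token displaced from $v$ to $u$ prepends the edge $(u,v)$ to its route.

**Theorem 14** *With an admissible forest of height $h$, the modified schedule is distance optimal and finishes within $\ell+2(h-1)$ rounds. Under Poisson clocks, for all $s\ge0$,*
$$\Pr\Big(T>\big(\sqrt h+\sqrt{h+\ell}+s\big)^2\Big)\le ne^{-s^2}.$$

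PROOF. Routes always consist of directed edges of $Q$. Exchanges preserve their total length, so the number of moves is minimal.

Let $U_k$ be the set of vertices on the paths $q_i$ with $i$ in the subtree of $k$, including $k$ itself. By property 1, $U_i$ and $U_k$ are disjoint unless one of $i,k$ is an ancestor of the other.

We claim that the route of token $k$ stays in $U_k$. Suppose that this holds so far for all tokens, and that token $i$ at $u$ displaces token $k$ from $v$. Then $v\in U_i\cap U_k$. Since $i$ is deeper, it is a descendant of $k$. Thus $u\in U_i\subseteq U_k$, which proves the claim.

Let $g=\max_i d(y_i)$. Put $\rho_k=0$ if $x_k=y_k$, and $\rho_k=g-d(x_k)\ge1$ otherwise. Initially $\rho_k\le\ell$, by the Lipschitz condition. Let $R'_k$ be the maximum of $\rho$ over the subtree of $k$. A displaced token acquires the old $\rho$ value of one of its descendants. So no $R'_k$ increases.

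Now suppose that $\rho_k=r\ge1$, and that all proper descendants of $k$ have $\rho\le\max\{r-2,0\}$. Token $k$ cannot be displaced, since the displacing token would have $\rho=r+1$.

A token $i$ on the next vertex of token $k$ is an ancestor or a descendant of $k$. It cannot be a descendant away from its goal, since then $\rho_i=r-1\ge1$. It cannot be a descendant on its goal either. In that case the route of $k$ would leave $y_i$, so $y_i$ would be obstructing with $d(y_i)<d(y_k)$, contrary to property 2. Hence token $k$ advances at its holder's next activation.

This is Lemma 6 with $R'$ in place of $R$, and with the children of $k$ in place of $k-1$. Define the cells accordingly, with $\ell$ in place of $D$. If the subtree of $k$ has height $h_k$, induction shows that cell $(k,j)$ is complete after $j+2(h_k-1)$ rounds.

For Poisson clocks, repeat the proof of Theorem 9, treating children before parents. Every chain uses the rows of a single root-to-leaf path. There are at most $n$ such paths, so Lemma 10 and a union bound give the stated tail. □

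The *congestion* of $Q$ is the largest number of its paths through one vertex.

**Corollary 15** *Let $Q$ have congestion $C$ and $b$ obstructing goals.*

1. *If $G$ has treewidth $w$, there is an admissible forest of height at most $b+(w+1)C(1+\log_2n)$.*
2. *If $G$ is planar, there is a distance optimal path set with an admissible forest of height $b+O(\sqrt{Cn})$.*

PROOF. Put the $b$ obstructing goals on a path at the top of the forest, with $d$ nondecreasing away from the root. This ensures property 2. It remains to arrange the other paths below them so that property 1 holds.

For claim 1, we use the standard fact that a graph of treewidth $w$ has $w+1$ vertices whose removal leaves at most half of any prescribed vertex set in each component. Apply it to the starts of the current paths. At most $(w+1)C$ paths meet the removed vertices. Place these consecutively in the forest, and recurse below them in each component.

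For claim 2, we first remove crossings. Draw each vertex of $G$ as a disc, and each edge as a bundle of parallel strands, one for each path that uses it. In each disc, repeatedly join an incoming and an outgoing strand that are cyclically adjacent among the unmatched strands. One strand is left over at each vertex that is only a start or only a goal. A vertex that is both gets a path of length zero, drawn as a separate point.

This produces pairwise disjoint curves from the starts to the goals. No closed curve arises, because $d$ increases along every strand. The new path set has the same total length, congestion and obstructing goals as $Q$.

Consider any $n'$ of the new paths, and let $M$ pairs of them share a vertex. We bound $M$ by the sampling argument of Clarkson and Shor [18], which is known for non-crossing curves (see [19]). We may assume $C\ge2$.

Fix a common vertex for each pair, and keep each path independently with probability $1/C$. With probability at least $1/(eC^2)$, the two paths of a pair are exactly the kept paths through their common vertex. In that case, join their curves inside that disc. The joined pairs form a planar graph on the kept curves. Taking expectations gives $M/(eC^2)\le3n'/C$, so $M\le3eCn'$.

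Lee [20] proved that an intersection graph of connected subgraphs of a planar graph, with $M$ edges and at least two vertices, has $O(\sqrt M)$ vertices whose removal leaves components with at most two thirds of the vertices. Place such a separator consecutively in the forest and recurse. The sizes $O(\sqrt{Cn'})$ sum geometrically to $O(\sqrt{Cn})$. □

If every goal is a vertex of degree one that is not a start, then $b=0$ for every $Q$. We may then choose $Q$ of least congestion, by a maximum flow computation on the edges along which $d$ increases. When each agent is activated once per round, at most one agent enters a given vertex per round. So every distance optimal algorithm can be forced to use $C-1$ rounds. On graphs of bounded treewidth with such goals, the bound of Theorem 14 is therefore $\ell$ plus $O(\log n)$ times the best guarantee of any distance optimal algorithm for that instance.

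## VIII. MOVES OF POSITIVE DURATION

Finally, we drop the assumption that moves are instantaneous. Suppose that a move lasts at most one time unit, during which the agent holds both ends of the edge. Many agents may be moving at once. A resting agent is activated at least once per time unit. Reserving a vertex and exchanging goals remain atomic.

The *position* of a moving agent is its destination, and a vertex is *free* if nobody holds it. An exchange may involve a moving agent, so communication reaches distance two.

We add one step to the beginning of each activation. An agent resting at $v$ considers the resting neighbors whose next vertex is $v$. Among their goals and its own, it takes the goal $y$ with the largest $(dist(v,y),y)$, by an exchange if necessary. It then follows Schedule 4.

**Proposition 16** *This schedule is collision free and distance optimal, and it finishes by time $3(D+2(n-1))+1$.*

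PROOF. No vertex is ever held by two agents. Every exchange is of the kind analyzed in Lemma 5, so that lemma still holds for the positions.

Suppose that (1) holds at time $t$, with $r_k=r$, $x_k=u$ and $v=next(u,y_k)$. As in Lemma 6, token $k$ cannot be displaced, and no token $i<k$ can have position $v$. Nor can such a token have $v$ as its next vertex, since that would give $r_i\ge r$.

Assume that token $k$ does not advance by time $t+3$. Its holder rests at $u$ from time $t+1$ on. Any agent activated at $v$ after that time would take token $k$ in the added step. So no move out of $v$ begins after $t+1$, and none is in progress after $t+2$.

The holder of token $k$ is activated between $t+2$ and $t+3$. It finds that $v$ is free, or is the position of a token of larger index. Token $k$ then advances, a contradiction.

Each cell is therefore complete within three time units of its predecessors. The induction of Theorem 7 applies, and one further time unit finishes the last moves. □

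## IX. CONCLUSION AND FUTURE WORK

Given a distance optimal assignment, the vertex ordering of [1] can take the place of a common clock. A comparison between two adjacent agents preserves the minimum total distance. It attains the exact worst-case number of asynchronous rounds for $D\ge2$, and the asymptotically best worst-case expected time under Poisson clocks.

Two questions remain open. The first is whether a local asynchronous rule can come within a constant factor of the best distance optimal algorithm on every instance. Sections VI and VII give guarantees for individual instances only on restricted maps. The second is whether a local rule can achieve time $O(n+D)$ from an arbitrary assignment without exceeding its total distance. The cycle example in Section VI shows that Schedule 4 does not.
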